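# Convergence of Multiagent Q-Learning on Coupled Traffic Networks of Arbitrary Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Signal controllers that learn from local measurements are attractive because their memory does not grow with the city. Sen and Bhatnagar [1] prove that independent Q-learning converges for such controllers, by an argument that treats each junction as a separate Markov decision process. That hypothesis generally fails once vehicles pass between junctions. We replace it by a bound on how strongly a junction's temporal-difference error responds to changes in behaviour. We prove almost sure convergence to a unique self-consistent table, with a finite-time error that is logarithmic in the number of junctions. We then derive the response bound from the queue dynamics of open road networks. The topology is arbitrary and through traffic need not be small, provided the travel times, of order $T$, exceed a threshold independent of network size. When junctions count their queues exactly, nearly greedy exploration is allowed, and the learned signal plan is within $O(1-\beta)+O(T^{-1/2})$ of every centralized controller at every junction, where $\beta$ is the discount factor. An example shows that without a further condition, $\epsilon$-greedy learning can fail almost surely under arbitrarily weak coupling.

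## 1 Introduction

The vehicles that one signal releases form the queue at the next. Each learning junction therefore changes the environment of the others. The proof in [1] assigns every junction a fixed transition law and mean cost, depending only on its own observation and action, and then applies the theorem of Tsitsiklis [2]. Our objective is to prove convergence without this hypothesis, under conditions that do not deteriorate as the network grows.

Q-learning on non-Markov observations is known to converge under a fixed behaviour policy, or when the data are assumed ergodic [3, 4]. Jin et al. [5] give finite-sample bounds for independent Q-learners, also with fixed behaviour policies. Their optimality gap is proportional to the total variation distance between the joint kernel and a product kernel.

The closest convergence result with changing policies is due to Hamed, Marden and Shamma [6]. They treat greedy policies with a margin, and softmax policies, under weak coupling. Their iteration uses exact stationary models in place of samples, and their perturbation bound contains the size of the other agents' joint state space.

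We analyse the sampled recursion along one trajectory, with exploration driven by the tables being learned. The small parameter is the reciprocal of the travel time. Signals can delay vehicles but cannot change mean flows, and random travel times smooth out the delays. This is the intuition behind Kleinrock's independence approximation [7]. We prove a quantitative form of it that is uniform over controllers and network size, and whose error has a small Lipschitz constant in the policy.

The argument has three stages.

- We describe the algorithm, show how it can fail, and set up the traffic model (Sections 2 and 3).
- We prove a general convergence theorem with a rate (Theorem 4). The hypothesis of [1] makes its response coefficient zero.
- We bound that coefficient on road networks, obtaining convergence and near-optimality (Theorem 8).

We keep $\epsilon$ fixed and do not treat UCB exploration. The constants are conservative. With the three-level observations of [1], our size-independent result requires substantial randomization. The nearly greedy results require exact queue counts.

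## 2 Modelling and Convergence

### 2.1 Modelling the network

There are $N$ junctions, and the network state $X_t$ lies in a countable set. Junction $j$ observes a function $s_j(t)$ of $X_t$, with finite range $S_j$, and chooses $a_j(t)$ from a finite set $A$. The next state and the costs $c_j(t)\in[-1,1]$ are drawn from a fixed kernel given $X_t$ and the joint action. We write $\mathcal F_t$ for the history before the actions at time $t$.

Fix $\epsilon\in(0,1)$. Under a **behaviour**, the junctions draw their actions independently given $\mathcal F_t$, and every action has probability at least $\epsilon/|A|$. A **profile** $\pi$ is a behaviour whose action laws have the form $\pi_j(\cdot\mid s_j(t))$. A behaviour is **$\eta$-close** to $\pi$ if its action laws are always within total variation distance $\eta$ of $\pi_j(\cdot\mid s_j(t))$.

The distance $\|\pi-\pi'\|$ is the largest total variation distance over junctions and observations. Tables carry the maximum norm over all junctions and entries.

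### 2.2 Q-learning algorithm

Let $\beta\in[0,1)$ and $B=1/(1-\beta)$. As in [1], junction $j$ updates only the entry $e=(s_j(t),a_j(t))$:
$$
Q^j_{t+1}(e)=Q^j_t(e)+\gamma(t)\Big(c_j(t)+\beta\min_bQ^j_t(s_j(t+1),b)-Q^j_t(e)\Big).\tag{1}
$$
The steps $\gamma(t)\in(0,1]$ are nonincreasing, with $\sum\gamma(t)=\infty$ and $\sum\gamma(t)^2<\infty$. We take $\|Q_0\|\le B$, so that $\|Q_t\|\le B$ for all $t$. Put $\Gamma(v,t)=\sum_{u=v}^{t-1}\gamma(u)$.

An exploration rule $\sigma$ turns each row $q=Q^j(s,\cdot)$ into an action law, and hence turns $Q$ into a profile $\sigma(Q)$. Besides the $\epsilon$-greedy rule we consider its version with **soft ties** of width $w>0$:
$$
\sigma_w(q)(a)=\frac{\epsilon}{|A|}+(1-\epsilon)\frac{(w-q_a+\min q)_+}{\sum_b(w-q_b+\min q)_+}.
$$
This is exactly $\epsilon$-greedy when the best action leads by at least $w$. Adding a constant to a row does not change it. Since the denominator is at least $w$,
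$$
\|\sigma_w(Q)-\sigma_w(Q')\|\le\frac{2|A|(1-\epsilon)}{w}\|Q-Q'\|.\tag{2}
$$
The **margin** of a table is the smallest gap between the best and second-best entries of a row.

Let $t_1=0$, and let $t_{n+1}$ be the first time with $\Gamma(t_n,t_{n+1})\ge n$. The **online** algorithm plays $\sigma(Q_t)$ at time $t$. The **refreshed** algorithm plays $\sigma(Q_{t_n})$ for $t_n\le t<t_{n+1}$, holding the policy fixed over phases as in [8, 9]. Both run (1) at every step and never reset the tables.

### 2.3 Example: a two-junction network that never settles

Almost sure cycling is known for a single logit learner with pooled states [10]. The next example shows that $\epsilon$-greedy learning can fail however weak the interaction is.

**Proposition 1.** For every $\epsilon$ there is a finite irreducible two-junction network on which online $\epsilon$-greedy learning almost surely fails to converge. This holds for all $\beta$, all admissible steps and initial tables, and after scaling the costs by any factor in $(0,1]$.

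*Proof.* Each junction has one observation and actions $\{0,1\}$. The state records the parity of $t$ and the previous joint action. Put $g_j=1$ if the greedy action of $j$ is $1$, and $g_j=-1$ otherwise. Action $1$ then has probability $p(g_j)=(1+(1-\epsilon)g_j)/2$.

The four joint action laws indexed by $g$ are linearly independent. We can therefore choose functions $f_1,f_2$ of the joint action such that
$$
p(g_j)\,\mathbb E_gf_j=h_j(g),\qquad h_1=g_1+2g_2,\quad h_2=g_2-2g_1 .
$$
All costs are zero, except that action $1$ at an odd time $t$ costs junction $j$ the amount $-\lambda(f_j(a(t-1))+\Theta\upsilon_t)$. Here the $\upsilon_t$ are independent fair signs, $\Theta=10\|f\|/\epsilon$, and $\lambda>0$ is any sufficiently small number.

Let $D_j=Q^j(0)-Q^j(1)$ and $o_j=\beta\min Q^j-Q^j(0)$. Then $g_jD_j=|D_j|$ and
$$
D_j(t+1)-D_j(t)=-\gamma(t)\mathbf 1\{a_j(t)=1\}\big(c_j(t)+D_j(t)\big)\pm\gamma(t)o_j(t).
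$$
Call the conditional mean increment from an even time $t$ to $t+2$ the drift. A process with increments $O(\gamma(t))$ differs from the sum of its drifts by a convergent martingale. If it converges, its drift therefore cannot eventually exceed $c\gamma(t+1)-o(\gamma(t))$ with $c>0$.

Work on the event that $Q_t$ converges. Applying the last observation to $\pm Q^j(0)$ gives $o_j\to0$.

Suppose $D_j\to0$, and fix $b\in\{-2,0,2\}$. We claim that the drift of $|D_j|+bD_j$ is at least
$$
\lambda\gamma(t+1)\,(g_j+b)\,h_j(g)-o(\gamma(t)),\qquad g=g(t).\tag{3}
$$
The even step moves $D_j$ by $o(\gamma(t))$. Condition on $\mathcal F_{t+1}$.

- If $g_j$ has not changed, convexity bounds the mean increment below by $\lambda\gamma(t+1)(g_j+b)p(g_j)f_j(a(t))-o(\gamma(t))$.
- If $g_j$ has changed, then $D_j(t)$ and $D_j(t+1)$ are both $o(\gamma(t))$. The mean increment is at least $\lambda\gamma(t+1)(\epsilon\Theta/2-2\|f\|)-o(\gamma(t))$, which implies the same bound.

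Averaging over $a(t)$ proves (3). Each possible limit now gives a contradiction.

- If both $D_j$ tend to zero, take $b=0$ and add, using $g_1h_1+g_2h_2=2$.
- If only $D_1$ does, then $g_2$ is eventually constant. Taking $b=2g_2$ gives $(g_1+b)h_1=h_1^2\ge1$. If only $D_2$ does, take $b=-2g_1$.
- If neither does, $g$ is eventually constant and $g_jh_j=-1$ for one $j$. The drift of $-g_jD_j$ is then at least $\lambda\gamma(t+1)-o(\gamma(t))$. ∎

## 3 General Stochastic Model

### 3.1 Queue evolution

One time step is a full signal cycle. Lane $i$ belongs to one junction and holds a queue $x_i\in\{0,\dots,K\}$. The road leading to it carries $Z_i$ moving vehicles. The state is $X=(x,Z)$, and $\mathbf x_j$ is the vector of queues at junction $j$. An action $a$ sets the green durations, allowing an integer number $g_i(a)\ge1$ of vehicles to leave lane $i$.

In each cycle, every vehicle on road $i$ reaches the queue independently with probability $p_i=1/T_i$. Let $Y_i$ be the number that do. Geometric travel times of this kind underlie Robertson's model of platoon dispersion [11]. In addition, $Y_i^0\sim\mathrm{Poisson}(r_i)$ vehicles arrive independently from outside, for instance from side streets. For a lane of junction $j$,
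$$
x_i'=\min\big\{K,\ (x_i-g_i(a_j))_++Y_i+Y_i^0\big\}.\tag{4}
$$
Vehicles in excess of $K$ bypass the signal, as in jump-over blocking [12]. Each vehicle that is discharged from lane $i$, or bypasses it, independently enters road $l$ with probability $\alpha_{il}$. With the remaining probability it leaves the network.

### 3.2 Observations and cost function

Junction $j$ observes some function of $\mathbf x_j$, such as the three occupancy levels of [1]. We speak of **exact counts** when $s_j=\mathbf x_j$. Its cost is the neighbourhood average used in [1]:
$$
c_j(t)=\frac1{|N_j|}\sum_{k\in N_j}\ell_k(\mathbf x_k(t+1)),\qquad j\in N_j,
$$
where $\ell_k$ is any measure of congestion with values in $[0,1]$.

### 3.3 Local bounds and the isolated junction

A single number $M$ bounds all local data.

- The quantities $K$, $|A|$, $|N_j|$, the number of lanes at a junction and the number of lanes feeding a road are at most $M$.
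- For some $T\ge1$ we have $T\le T_i\le MT$ and $Z_i(0)\le MT$.
- The flow equations $y_l=r_l+\sum_iy_i\alpha_{il}$ have a solution with $1/M\le r_l\le y_l\le M$.

The through flow on road $l$ is thus
$$
\lambda_l=\sum_iy_i\alpha_{il}\le(1-M^{-2})\,y_l.\tag{5}
$$
Since $M$ is arbitrary, through traffic may make up any fixed share below one of the total flow.

The **isolated junction** follows (4) with independent $Y_i\sim\mathrm{Poisson}(\lambda_i)$ and has cost $\ell_j(\mathbf x_j')/|N_j|$. It is a finite Markov decision process. We denote its Bellman operator by $F_j^\circ$ and its optimal table by $Q_j^\circ$.

A **flush** at a junction is a cycle in which each of its lanes receives at least $K$ outside vehicles. Its probability is at least some $c_0=c_0(M)\in(0,1)$.

## 4 Stochastic Approximation Setting

### 4.1 Assumptions

We return to the general network of Section 2.1. Fix integers $\tau\ge n_0\ge1$, a function $V\ge1$ on states, and constants $\bar V$ and $d>0$. Put $\rho(X,m)=V(X)e^{-m/\tau}$.

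Start the network at $X$ and take the local sample $(s_j,a_j,c_j,s_j')$ at a time chosen uniformly from $m,\dots,m+n_0-1$. We write $\mathbb P_{X,m}$ and $\mathbb E_{X,m}$ for its law and expectation. Averaging over $n_0$ steps accommodates round-robin phases. We assume the following for all $j$, $X$ and $m$.

**(A1)** Under every behaviour, $\mathbb EV(X_t)\le\bar V$ for all $t$, from the given initial state.

**(A2)** Under every behaviour, each entry $e\in S_j\times A$ has $\mathbb P_{X,m}(e)\ge d-\rho(X,m)$.

**(A3)** Under each profile $\pi$, the law $\mathbb P_{X,m}$ is within total variation distance $\rho(X,m)$ of a law $\mu_j^\pi$ that does not depend on $X$ or $m$.

These conditions concern one junction at a time. They do not require the joint state to mix at a rate independent of $N$.

Define
$$
F^\pi_jQ(e)=\mathbb E_{\mu^\pi_j}\big[c_j+\beta\min_bQ^j(s_j',b)\,\big|\,(s_j,a_j)=e\big].
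$$
This is a $\beta$-contraction. Its fixed point $Q^\pi$ satisfies $\|Q^\pi\|\le B$. A pair $(\pi^*,Q^*)$ is **self-consistent** if $Q^*=Q^{\pi^*}$ and $\pi^*=\sigma(Q^*)$.

### 4.2 The response coefficient

For a table $\hat Q$ with $\|\hat Q\|\le B$, put
$$
\zeta_{j,e}=\mathbf 1\{(s_j,a_j)=e\}\big(c_j+\beta\min_b\hat Q^j(s_j',b)-\hat Q^j(e)\big),
$$
so that $|\zeta_{j,e}|\le2B$. We say that $\hat Q$ has **defect** $\delta$ under a class of behaviours if, for each of them and all $j,e,X,m$,
$$
|\mathbb E_{X,m}\zeta_{j,e}|\le\delta\,\mathbb P_{X,m}(e)+4B\rho(X,m).\tag{6}
$$
By (A3), $Q^\pi$ has defect zero under $\pi$.

A profile $\pi$ has **response coefficient** $\kappa$ if, for every $\eta\in[0,1]$, the table $Q^\pi$ has defect $\kappa\eta$ under the behaviours $\eta$-close to $\pi$. Letting $m\to\infty$ under another profile $\pi'$ gives $\|F^{\pi'}Q^\pi-Q^\pi\|\le\kappa\|\pi'-\pi\|$. Hence
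$$
\|Q^{\pi'}-Q^\pi\|\le B\kappa\|\pi'-\pi\|.\tag{7}
$$
Under the hypothesis of [1], $\zeta_{j,e}$ has mean zero at the optimal table whatever the behaviour, so $\kappa=0$.

Every finite network that is irreducible under uniform actions satisfies (A1)–(A3) and has a finite $\kappa$. To see this, let $n_0$ be its period. All behaviours allow the same transitions, with probabilities bounded below, which gives (A2). Two copies in the same cyclic class can be made to meet at a geometric rate. If one follows $\pi$ and the other is $\eta$-close to $\pi$, they then separate with probability at most $N\eta$ per step. This gives (A3) and (6), but with constants that depend on the whole network. Section 5 removes that dependence for road networks.

### 4.3 The noise term

Fix $\theta\in(0,1)$ and put
$$
\Lambda_v=\log\frac{N\bar V(v+2)}\theta,\qquad \bar\gamma(v)=\gamma(v)+\frac1{v+1},\qquad \mathrm{err}(t)=\sup_{v\ge t}\Lambda_v\sqrt{\tau\bar\gamma(v)} .
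$$
Monotonicity and square summability give $\gamma(v)=O(v^{-1/2})$, so $\mathrm{err}(t)\to0$. Let $\Gamma_0=2/d+1$ and $D=\max_j|S_j||A|$. In Lemmas 2 and 3, the constants $C,c>0$ depend only on $\beta$, $d$ and $D$.

**Lemma 2.** Fix $v$. For $u\ge v$, let $f_u$ be $\mathcal F_{u+1}$-measurable with $|f_u|\le4B$. Suppose that for every $m$ the average $\bar f_u=n_0^{-1}\sum_{i<n_0}f_{u+m+i}$ satisfies $\mathbb E[\bar f_u\mid\mathcal F_u]\le4B\rho(X_u,m)$. Then, except with probability $\theta'=\theta/(3ND(v+2)^3)$,
$$
\sum_{u=v}^{t-1}\gamma(u)f_u\le C\Lambda_v\sqrt{\tau\bar\gamma(v)}\qquad\text{whenever }\Gamma(v,t)\le\Gamma_0 .
$$

*Proof.* We use delayed conditioning, as in [13]. The claim is trivial if $\tau\bar\gamma(v)>1$, so assume otherwise. Then $\tau\le v+1$. Take $m=\lceil\tau\log(2\Gamma_0\bar V(v+1)/\theta')\rceil$ and $k=m+n_0\le C\tau\Lambda_v$. Split $f_u$ into three terms.

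First, the partial sums of $f_u-\bar f_u$ are at most $8Bk$ in absolute value. By summation by parts, this term contributes at most $8Bk\gamma(v)$.

Second, (A1) and Markov's inequality give $\sum\gamma(u)V(X_u)\le2\Gamma_0\bar V/\theta'$ over the longest allowed interval, except with probability $\theta'/2$. The terms $\mathbb E[\bar f_u\mid\mathcal F_u]$ then contribute at most $4B/(v+1)$.

Third, $\bar f_u-\mathbb E[\bar f_u\mid\mathcal F_u]$ is a martingale difference along each residue class modulo $k$. Apply the maximal Azuma–Hoeffding inequality to each class and combine the classes by Cauchy–Schwarz. Except with probability $\theta'/2$, the contribution is at most $C\sqrt{k\,\Gamma_0\gamma(v)\log(2k/\theta')}$.

Since $\log(2k/\theta')\le C\Lambda_v$, all three contributions have the required size. ∎

## 5 Convergence Proof

### 5.1 Tracking a fixed table

**Lemma 3.** Suppose that from a fixed time $t_0$ on, the behaviour is $\eta$-close to $\pi$, and that $\hat Q$ has defect $\delta$ under such behaviours. Both $\pi$ and $\hat Q$ may be $\mathcal F_{t_0}$-measurable. Then, except with probability $\theta/(2(t_0+1)^2)$, for all $t\ge t_0$,
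$$
\|Q_t-\hat Q\|\le B\delta+Ce^{-c\Gamma(t_0,t)}\|Q_{t_0}-\hat Q\|+C\,\mathrm{err}(t_0).
$$

*Proof.* We may assume $\delta\le2B$. For a junction $j$ and entry $e$, let $I_u$ indicate a visit at time $u$, and let $\zeta_u$ be the corresponding value of $\zeta_{j,e}$. By (6) and (A2), Lemma 2 applies to
$$
\zeta_u-\delta I_u,\qquad-\zeta_u-\delta I_u,\qquad d-I_u .
$$
Take a union bound over $j$, $e$ and $v\ge t_0$. With the stated probability, all the weighted sums in Lemma 2 are at most $\varkappa=C\,\mathrm{err}(t_0)$. If $\varkappa>1$ the conclusion is trivial, so assume $\varkappa\le1$.

Cut time into consecutive blocks, each the shortest with total step size at least $2/d$. Each block has total step size at most $\Gamma_0$, and on it $\sum\gamma(u)I_u\ge2-\varkappa\ge1$.

Put $E_u=Q_u-\hat Q$. By (1),
$$
E_{u+1}(e)=(1-\gamma(u)I_u)E_u(e)+\gamma(u)I_ub_u+\gamma(u)\zeta_u,\qquad|b_u|\le\beta\|E_u\|.
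$$
Unroll this from the start $v$ of a block to a time $t$ in it. The weights $\Pi_u=\prod_{i=u}^{t-1}(1-\gamma(i)I_i)$ lie in $[0,1]$ and are nondecreasing in $u$. Summation by parts therefore gives $\sum_u\Pi_{u+1}\gamma(u)(\pm\zeta_u-\delta I_u)\le\varkappa$. Also $\sum_u\Pi_{u+1}\gamma(u)I_u=1-\Pi_v$. With $\Phi_u=(\|E_u\|-B\delta)_+$, we obtain
$$
|E_t(e)|-B\delta\le\Pi_v\Phi_v+(1-\Pi_v)\beta\max_{v\le u<t}\Phi_u+\varkappa .
$$
By induction, $\Phi_t\le\Phi_v+B\varkappa$ throughout the block. At its end $\Pi_v\le\exp(-1)$ for every entry, so $\Phi_t\le\frac{1+\beta}2\Phi_v+B\varkappa$. At least $\Gamma(t_0,t)/\Gamma_0-1$ blocks are completed by time $t$, and iterating proves the lemma. ∎

### 5.2 Multiagent Q-learning

The next theorem closes the feedback loop between tables and behaviour. Balancing a policy's Lipschitz constant against the sensitivity of the environment goes back to [8, 14]. Here the Lipschitz bound is needed only relative to $Q^*$, which admits the discontinuous $\epsilon$-greedy rule.

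**Theorem 4.** Assume (A1)–(A3). Let $(\pi^*,Q^*)$ be self-consistent, and let $\pi^*$ have response coefficient $\kappa$. Suppose that one of the following holds.

1. The algorithm is online, $\|\sigma(Q)-\pi^*\|\le L\|Q-Q^*\|$ for all $Q$, and $\vartheta:=\kappa L/(1-\beta)<1$.
2. The algorithm is refreshed, and $\|\sigma(Q)-\pi^*\|\le\vartheta\|\pi-\pi^*\|+L\|Q-Q^\pi\|$ for all $Q$ and $\pi$, with $\vartheta<1$.

Then $(\pi^*,Q^*)$ is the only self-consistent pair, and $Q_t\to Q^*$ almost surely. If $\gamma(t)=(t+1)^{-\omega}$ with $1/2<\omega<1$, then with probability at least $1-\theta$, for all $t$,
$$
\|Q_t-Q^*\|\le C\sqrt\tau\,(t+1)^{-\omega/2}\log\frac{N\bar V(t+2)}\theta .\tag{8}
$$
The constant depends only on $\beta,d,D,\omega,\vartheta$, and in case 2 also on $\kappa$ and $L$. If $\kappa=0$, convergence and (8) hold under every behaviour.

*Proof.* If $(\pi,Q^\pi)$ is self-consistent, either hypothesis together with (7) gives $\|\pi-\pi^*\|\le\vartheta\|\pi-\pi^*\|$. This proves uniqueness.

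Put $h_n=C(e^{-cn}+\mathrm{err}(t_n))$, with $C$ large enough for Lemma 3. We apply that lemma once at each $t_n$. Since $t_n\ge n-1$, the total failure probability is at most $\sum_n\theta/(2n^2)<\theta$.

*Case 1.* Define $R_1=2B$ and $R_{n+1}=\vartheta R_n+h_n$. We show by induction that $\|Q_t-Q^*\|\le R_n$ for all $t\ge t_n$.

Consider an auxiliary run that follows the algorithm until the first $t\ge t_n$ with $\|Q_t-Q^*\|>R_n$, and follows $\pi^*$ from then on. After $t_n$ it is $\min(1,LR_n)$-close to $\pi^*$. Lemma 3, with $\hat Q=Q^*$ and $\delta=\kappa LR_n$, bounds its error by $R_{n+1}$ for all $t\ge t_{n+1}$. On paths where the induction hypothesis holds, this run is the actual one. The induction is complete, and $R_n\to0$.

*Case 2.* Let $\pi_n=\sigma(Q_{t_n})$ and $R_n=\|\pi_n-\pi^*\|$. Apply Lemma 3, with $\hat Q=Q^{\pi_n}$ and $\delta=0$, to the run that keeps $\pi_n$ forever after $t_n$. It agrees with the actual run up to $t_{n+1}$. Hence
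$$
\|Q_{t_{n+1}}-Q^{\pi_n}\|\le h_n,\qquad R_{n+1}\le\vartheta R_n+Lh_n .
$$
For $n\ge2$ and $t_n\le t\le t_{n+1}$, the same lemma and (7) give
$$
\|Q_t-Q^*\|\le C(h_{n-1}+h_n+R_{n-1}+R_n)\to0 .
$$

In both cases $\theta$ was arbitrary, so convergence is almost sure.

For the polynomial steps, $\Gamma(0,t_n)$ has order $n^2$, so $t_n+1$ has order $n^{2/(1-\omega)}$. Thus $h_n\le C\sqrt\tau\,\Lambda_{t_n}(t_n+1)^{-\omega/2}$. Convolution with $\vartheta^n$ preserves this bound up to a constant. Since $t_{n+1}+1\le C(t_n+1)$, (8) follows.

Finally, if $\kappa=0$, every behaviour is $1$-close to $\pi^*$, and Lemma 3 applies with $\delta=0$ at each $t_n$. ∎

The last assertion recovers the theorem of [1] for fixed $\epsilon$ and nonincreasing steps on irreducible networks, and adds a rate.

The threshold in case 1 is sharp. Take two stateless junctions with actions $\{0,1\}$ and costs $c_j=\kappa\mathbf 1\{a_{3-j}=1\}$, where $0<\kappa\le1$. Every profile has response coefficient $\kappa$, and $Q_j^\pi\equiv B\kappa\,\pi_{3-j}(1)$. Let $\sigma$ play action $1$ with probability $LQ^j(1)$, clipped to $[\epsilon/2,1-\epsilon/2]$. When $\kappa L=1-\beta$, every symmetric profile is self-consistent.

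### 5.3 Road flows under arbitrary control

We now turn to the model of Section 3. From here on, $C$, $c$ and $T_0$ depend only on $M$, $\beta$ and a lower bound for $\epsilon$.

We use an equivalent description of the turns. Let each vehicle draw its next road, called its **mark**, when it reaches a queue. Within a cycle, outside vehicles join last. The oldest vehicles are the ones that leave, whether by discharge or by bypass. Controllers do not see the marks, so the law of $(x,Z)$ is unchanged.

Let $H_l\le M^2$ count the queued vehicles marked $l$, and put $W_l=Z_l+H_l$. Then
$$
W_l'=W_l-Y_l+\#\{\text{vehicles newly marked }l\}.\tag{9}
$$
The green durations do not appear in this equation. Define
$$
U_l=p_lW_l-\lambda_l,\qquad v(t)=\max_l\frac{\|U_l(t)\|_{L^2}}{y_l}.
$$

**Lemma 5.** For any nonanticipating choice of actions, even one that sees the marks,
$$
v(t)^2\le e^{-ct/T}v(0)^2+C/T.
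$$

*Proof.* We have $p_iZ_i=\lambda_i+U_i-p_iH_i$. By (9) and the flow equations, the conditional mean of $U_l'$ is
$$
(1-p_l)U_l+p_l\sum_i\alpha_{il}U_i+O(T^{-2}).
$$
By (5), its $L^2$ norm is at most $y_l(1-M^{-3}/T)v+C/T^2$.

Vehicles move independently, so the conditional variance of $U_l'$ is at most $p_l^2\big(p_lZ_l+\sum_i\alpha_{il}(p_iZ_i+r_i)\big)$. This has expectation at most $C(1+v)/T^2$. Consequently
$$
v(t+1)^2\le\Big(1-\frac cT\Big)v(t)^2+\frac{C(1+v(t))}{T^2}\le\Big(1-\frac c{2T}\Big)v(t)^2+\frac{C'}{T^2}.
$$
Iterating proves the claim. ∎

Fix $j$, and let $\xi=\sum_i(|p_iZ_i-\lambda_i|+p_i)$, summed over the lanes of $N_j$. In total variation, $\mathrm{Bin}(n,p)$ is within $p$ of $\mathrm{Poisson}(np)$ [15], and two Poisson laws differ by at most the difference of their means. Given the past, the road arrivals to $N_j$ are therefore within $\xi$ of independent Poisson variables with means $\lambda_i$.

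For a run started at $X=(x,Z)$, write $\mathcal O_m$ for any term bounded by $C(T+\sum_iZ_i)e^{-cm/T}$. Lemma 5 gives
$$
\|\xi(m)\|_{L^2}\le CT^{-1/2}+\mathcal O_m .\tag{10}
$$

### 5.4 Lipschitz dependence on the policy

Let $z=(\mathbf x,\mathbf a,\mathbf x')$ collect the queues, actions and next queues of the junctions in $N_j$. Let $P^\circ$ be the product of their isolated kernels. For a law $\mu$ of $z$, define its residual
$$
\mathcal R\mu(z)=\mu(z)-\mu(\mathbf x,\mathbf a)P^\circ(\mathbf x'\mid\mathbf x,\mathbf a).
$$

**Lemma 6.** Let $T\ge T_0$. Every profile $\pi$ has a unique stationary law, and the corresponding law $\mu^\pi$ of $z$ satisfies $\|\mathcal R\mu^\pi\|_1\le CT^{-1/2}$. Let $\mu_m$ be the law of $z$ at time $m$ under a behaviour $\eta$-close to $\pi$, started at $X$. Then
$$
\|\mu_m-\mu^\pi\|_1\le C\eta+\mathcal O_m,\qquad\|\mathcal R\mu_m-\mathcal R\mu^\pi\|_1\le C\eta T^{-1/2}+\mathcal O_m .\tag{11}
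$$

*Proof.* **The coupling.** Let copy 1 follow $\pi$ and copy 2 follow the given behaviour. They share outside arrivals and their marks. On each road, match as many vehicles as possible, and give matched vehicles the same arrival decisions and marks. Unmatched vehicles move independently.

For each junction and time, toss an independent coin with success probability $\eta$. When the two observations agree, write the action laws as $(1-\eta)\nu+\eta\nu_1$ and $(1-\eta)\nu+\eta\nu_2$. If the coin fails, both copies take the same action from $\nu$. If it succeeds, they use $\nu_1$ and $\nu_2$. When the observations differ, the copies choose independently.

Write $\partial$ for the difference between the copies. Define
$$
\chi(t)=\max_k\mathbb P(\text{the marked queues at }k\text{ differ}),\qquad\psi(t)=\max_l\frac{Tp_l\,\mathbb E|\partial W_l|}{y_l}.
$$
Then $\mathbb E|\partial H_l|\le M^2\chi$ and $\mathbb E|\partial Z_l|\le C(\psi+\chi)$.

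Let $n=\min(|\partial W_l|,|\partial Z_l|)$ if these two differences have the same sign, and $n=0$ otherwise. Of the unmatched vehicles on road $l$, $n$ reduce $|\partial W_l|$ when they arrive. Each of the others increases it by at most one. The conditional mean of $|\partial W_l-\partial Y_l|$ is thus at most
$$
|\partial W_l|-p_ln+p_l(|\partial Z_l|-n)=(1-p_l)|\partial W_l|+p_l|\partial H_l|.
$$
New marks add at most $\sum_i\alpha_{il}p_i|\partial Z_i|$ in conditional mean.

A flush makes the marked queues at a junction agree. Queues that agree can separate only through a successful coin or an unmatched arrival. Using (5), we obtain constants $c_1,C_1>0$ such that
$$
\psi'\le\Big(1-\frac{c_1}T\Big)\psi+\frac{C_1}T\chi,\qquad
\chi'\le(1-c_0)\chi+\eta+\frac{C_1}T(\psi+\chi).
$$
Put $a=C_1/c_1$. For large $T$, the constant pair $(\psi,\chi)=(2a\eta/c_0,\,2\eta/c_0)$ is a supersolution. The homogeneous system contracts $\chi+2a\psi$ by the factor $1-c_1/(2T)$. Therefore
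$$
\psi(m)+\chi(m)\le C\eta+C(1+\psi(0))e^{-cm/T}.\tag{12}
$$

**Stationarity.** Lemma 5 gives tightness, so the countable chain under $\pi$ has a stationary law. By (12) with $\eta=0$, copies from any two states agree with probability tending to one. The stationary law is therefore unique and attracts every initial state. By Fatou's lemma it satisfies $v^2\le C/T$.

Start copy 1 in this law and copy 2 at $X$. The last term of (12) is then $\mathcal O_m$. The two values of $z$ differ with probability at most $M(\chi(m)+\eta+\chi(m+1))$. This proves the first bound in (11).

**The residual.** For fixed $z$, put $G(Z)=\mathbb P(\mathbf x'\mid\mathbf x,\mathbf a,Z)-P^\circ(\mathbf x'\mid\mathbf x,\mathbf a)$. In either copy the residual is $\mathbb E[\mathbf 1\{\mathbf x,\mathbf a\}G(Z)]$. We have $|G|\le\min(1,\xi)$, which gives the bound on $\mathcal R\mu^\pi$.

Between the copies, $G$ changes by at most $\sum_ip_i|\partial Z_i|$ over the lanes of $N_j$. By (12), this has mean at most $C\eta/T+\mathcal O_m$. It remains to bound the expectation of $\min(1,\xi)$, evaluated in copy 1, on the event that the queues or actions at some $k\in N_j$ differ at time $m$. That event requires one of the following.

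- There has been no flush at $k$. This has probability at most $(1-c_0)^m=\mathcal O_m$.
- An unmatched vehicle reached $k$ in a cycle $u<m$, with no flush in cycles $u+1,\dots,m-1$. By (12), summing over $u$ gives probability at most $C\eta/T+\mathcal O_m$.
- The coin at $k$ succeeded in a cycle $u\le m$, with no flush in cycles $u+1,\dots,m-1$.

For the third possibility, condition on the success of that coin. Copy 1 keeps its initial law and still has nonanticipating actions. Lemma 5 therefore gives $\mathbb E[\xi(m)^2\mid\text{success}]\le C/T$. Flushes are independent of the coin. By Cauchy–Schwarz, the total contribution is at most
$$
\sum_{u\le m}\eta\,CT^{-1/2}(1-c_0)^{(m-u-1)/2}\le C\eta T^{-1/2}.
$$
Adding the contributions proves the second bound. ∎

**Lemma 7.** For $T\ge T_0$, assumptions (A1)–(A3) hold with $n_0=1$, $d\ge c$, $\tau\le CT$ and $\bar V\le CNT$. Moreover:

1. Every profile has response coefficient at most $C$.
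2. With exact counts, $Q^\pi_j=\tilde Q^\pi_j+Bb_j(\pi)$ for scalars $b_j(\pi)$, where
$$
\|\tilde Q^\pi-Q^\circ\|\le CT^{-1/2},\qquad\|\tilde Q^\pi-\tilde Q^{\pi'}\|\le CT^{-1/2}\|\pi-\pi'\|.
$$
3. With exact counts and $N_j=\{j\}$ for all $j$, every profile has response coefficient at most $CT^{-1/2}$.

*Proof.* Take $V=C(T+\sum_iZ_i)$ and $\tau=\lceil CT\rceil$, with $C$ large enough that $\rho$ dominates the terms $\mathcal O_m$ below. Lemma 5 gives (A1), and (11) with $\eta=0$ gives (A3).

A junction empties after $K$ cycles without arrivals. One more cycle with prescribed outside arrivals then produces any desired queue vector. Under Poisson arrivals this sequence has probability at least $c$. Coupling the arrivals one cycle at a time and using (10), its true probability is at least $c-CT^{-1/2}-\mathcal O_m$. Each action has probability at least $\epsilon/|A|$, so (A2) follows for $m>K$. For $m\le K$ it holds because we may take $\rho\ge1$.

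*Part 1.* For $\hat Q=Q^\pi$, the mean of $\zeta_{j,e}$ under $\mu^\pi$ is zero. By (11), $|\mathbb E_{X,m}\zeta_{j,e}|\le C\eta+\mathcal O_m$. Since $d\le\mathbb P_{X,m}(e)+\mathcal O_m$, this gives (6) with $\delta=C\eta/d$.

*Part 2.* Call a function of $\pi$ *small* if its supremum and Lipschitz constant are both at most $CT^{-1/2}$. Multiplication by a bounded Lipschitz function preserves smallness. Letting $m\to\infty$ in Lemma 6 shows that $\mu^\pi$ is Lipschitz and $\mathcal R\mu^\pi$ is small.

Let $\mu_\circ^\pi$ be the stationary law of $z$ for the independent isolated junctions under $\pi$, and let $P_\pi^\circ$ be their transition matrix. Write $\nu$ and $\nu_\circ$ for the $\mathbf x$-marginals of $\mu^\pi$ and $\mu_\circ^\pi$. Stationarity gives
$$
(\nu-\nu_\circ)(I-P^\circ_\pi)=\sum_{\mathbf x,\mathbf a}\mathcal R\mu^\pi(\mathbf x,\mathbf a,\cdot).
$$
Because of simultaneous flushes, $P_\pi^\circ$ contracts zero-sum vectors in $\ell^1$ by the factor $1-c_0^M$. On those vectors, $(I-P_\pi^\circ)^{-1}$ is bounded and Lipschitz in $\pi$. Hence $\nu-\nu_\circ$ is small, and so is $\mu^\pi-\mu_\circ^\pi$.

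Let $b_j(\pi)$ be the mean of $|N_j|^{-1}\sum_{k\in N_j\setminus\{j\}}\ell_k(\mathbf x_k')$ under $\mu_\circ^\pi$. It is bounded and Lipschitz. For $\|Q\|\le B$, put
$$
\varphi(z)=\mathbf 1\{(\mathbf x_j,a_j)=e\}\big(c_j-b_j(\pi)+\beta\min_bQ^j(\mathbf x_j',b)-F_j^\circ Q(e)\big).
$$
The isolated junctions are independent, so $\varphi$ has mean zero under $\mu_\circ^\pi$. Therefore
$$
F_j^\pi Q(e)-b_j(\pi)-F_j^\circ Q(e)=\frac{\sum_z(\mu^\pi-\mu_\circ^\pi)(z)\,\varphi(z)}{\mu^\pi(e)} .
$$
The denominator is at least $d$, so the right side is small, uniformly in $Q$. The table $\tilde Q_j^\pi=Q_j^\pi-Bb_j(\pi)$ has norm at most $B$ and is the fixed point of the $\beta$-contraction $F_j^\pi-b_j(\pi)$. Comparing fixed points gives both bounds.

*Part 3.* Here $b_j=0$. For $\hat Q=Q^\pi$,
$$
\mathbb E_{X,m}\zeta_{j,e}=\mu_m(e)\,(F_j^\circ Q^\pi-Q_j^\pi)(e)+\sum_{\mathbf x'}\mathcal R\mu_m(e,\mathbf x')\big(\ell_j(\mathbf x')+\beta\min_bQ_j^\pi(\mathbf x',b)\big).
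$$
The same expression with $\mu^\pi$ in place of $\mu_m$ is zero. Part 2 gives $\|F^\circ Q^\pi-Q^\pi\|\le CT^{-1/2}$. Subtracting and using both bounds in (11) yields $|\mathbb E_{X,m}\zeta_{j,e}|\le C\eta T^{-1/2}+\mathcal O_m$. We conclude as in Part 1. ∎

### 5.5 Convergence on the road network

Say that $\sigma$ has **resolution $h$ relative to a table $\bar Q$** if either $\sigma=\sigma_w$ with $w\ge h$, or $\sigma$ is $\epsilon$-greedy and $\bar Q$ has margin at least $h$. The first alternative places no condition on $\bar Q$. Let $Q^{\mathrm{unif}}$ be the table of the uniform profile.

**Theorem 8.** There are $T_0$ and $C_*$, depending only on $M$, $\beta$ and a lower bound for $\epsilon$, with the following property. Consider any network of Section 3 with $T\ge T_0$, in one of these cases.

- **(a)** Observations and neighbourhoods are arbitrary. The algorithm is online, with resolution $h\ge C_*(1-\epsilon)$ relative to $Q^{\mathrm{unif}}$.
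- **(b)** Counts are exact and $N_j=\{j\}$. The algorithm is online, with resolution $h\ge C_*T^{-1/2}$ relative to $Q^\circ$.
- **(c)** Counts are exact and neighbourhoods are arbitrary. The algorithm is refreshed, with resolution $h\ge C_*T^{-1/2}$ relative to $Q^\circ$.

Then there is a unique self-consistent pair $(\pi^*,Q^*)$, and $Q_t\to Q^*$ almost surely. For $\gamma(t)=(t+1)^{-\omega}$ with $1/2<\omega<1$, with probability at least $1-\theta$, for all $t$,
$$
\|Q_t-Q^*\|\le C'\sqrt T\,(t+1)^{-\omega/2}\log\frac{NT(t+2)}\theta .
$$
Here $C'$ depends only on $M,\beta,\epsilon,\omega$, and in case (c) also on $h$.

In cases (b) and (c), let $\overline\ell_j$ be the upper limit of the expected time average of $\ell_j$ when all junctions act greedily for $Q^*$. Let $\underline\ell_j$ be the lower limit under any controller, including one that sees the history of the whole network. Then for every $j$,
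$$
\overline\ell_j\le\underline\ell_j+\frac{1-\beta}{c_0}+CT^{-1/2}.\tag{13}
$$

*Proof.* We verify the hypotheses of Theorem 4.

Suppose first that $\sigma=\sigma_w$. By Lemma 7 and (7), the map $\pi\mapsto\sigma(Q^\pi)$ is continuous. Brouwer's theorem gives a self-consistent pair. By (2) we may take $L=2|A|(1-\epsilon)/h$. In case (c), invariance under constant shifts and Lemma 7(2) also give
$$
\|\sigma(Q)-\pi^*\|\le L\|Q-Q^\pi\|+LCT^{-1/2}\|\pi-\pi^*\|.
$$

Now suppose that $\sigma$ is $\epsilon$-greedy. Every profile is within $1-\epsilon$ of the uniform one, so in case (a) every $Q^\pi$ is within $C(1-\epsilon)$ of $Q^{\mathrm{unif}}$. In cases (b) and (c), every $Q^\pi$ is within $CT^{-1/2}$ of $Q^\circ$, up to a constant at each junction. For large $C_*$, all the tables $Q^\pi$ therefore have the same greedy actions, with margin at least $h/2$. The corresponding $\epsilon$-greedy profile $\pi^*$ is self-consistent, and $\sigma(Q)=\pi^*$ whenever $\|Q-Q^\pi\|<h/4$. Hence, for all $Q$ and $\pi$,
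$$
\|\sigma(Q)-\pi^*\|\le L\|Q-Q^\pi\|,\qquad L=4(1-\epsilon)/h .
$$

For either rule, Lemma 7 gives $\kappa\le C$ in cases (a) and (c), and $\kappa\le CT^{-1/2}$ in case (b). With $C_*$ large, Theorem 4 applies with $\vartheta\le1/2$, through its first hypothesis in (a) and (b) and its second in (c). This proves uniqueness, convergence and the rate.

It remains to prove (13). Put $J(\mathbf x)=\min_aQ_j^\circ(\mathbf x,a)$, and let $\operatorname{sp}J=\max J-\min J$. A flush leads to the same queue vector from every state and action. The Bellman equation thus gives $\operatorname{sp}J\le|N_j|^{-1}+(1-c_0)\operatorname{sp}J$, so $\operatorname{sp}J\le1/(c_0|N_j|)$.

By (10), under any controller and for all large $t$,
$$
\mathbb E\Big[\frac{\ell_j(\mathbf x_j(t+1))}{|N_j|}+\beta J(\mathbf x_j(t+1))-Q_j^\circ(\mathbf x_j(t),a_j(t))\Big]=O(T^{-1/2}).
$$
Averaging over time and using $Q_j^\circ\ge J$ gives
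$$
\underline\ell_j/|N_j|\ge(1-\beta)\min J-CT^{-1/2}.
$$
By Lemma 7(2), an action that is greedy for $Q^*$ satisfies $Q_j^\circ\le J+CT^{-1/2}$. The same averaging then gives
$$
\overline\ell_j/|N_j|\le(1-\beta)\max J+CT^{-1/2}.
$$
Subtracting the two bounds proves (13). ∎
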